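# The noise threshold for the recovery of high-dimensional rank one tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uniform recovery, up to an error $\varepsilon$, of products of $d$ univariate functions that are bounded by $1$ and whose $r$th derivatives are bounded by $M$. For exact function values, Krieg and Rudolf proved quasi-polynomial tractability if $M<2^rr!$ and polynomial tractability if $M\le r!$. We determine how much absolute noise these results can bear. For every $M<2^rr!$ there is a threshold $\beta^*\in(0,\infty)$. Tractability persists under noise of order $\varepsilon e^{-\beta d}$ if $\beta>\beta^*$, while noise of size $e^{-\beta d}$ with $\beta<\beta^*$ causes the curse of dimensionality, even for randomized algorithms. We compute $\beta^*$ for $r=1$, and up to a factor $r/(r-1)$ for $r\ge2$. As $M\to0$, it tends to $4G(r-1)/\pi$, where $G$ is Catalan's constant. For fixed $\varepsilon$ and all $M$, we also find the exact exponential rate of the complexity at the noise levels $e^{-\beta d}$, $\beta>0$, for bounded and for Gaussian noise.

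**Keywords:** Rank one tensors, noisy information, tractability, curse of dimensionality, Kneser–Borwein constant.

**Classification:** Primary: 65Y20; Secondary: 41A63, 41A17, 65D15.

## 1 Introduction

A product of $d$ smooth univariate functions can be reconstructed from few samples once we have found a point where it does not vanish. But how accurate must the samples be if we are to recognize such a point? We answer this question for the class
$$F^d_{r,M}=\Big\{\bigotimes_{i=1}^d f_i \;\Big|\; f_i\in W\Big\},\qquad W=\big\{g\in W^r_\infty([0,1]) \mid \|g\|_\infty\le1,\ \|g^{(r)}\|_\infty\le M\big\},$$
where $r\in\mathbb N$ and $M>0$.

The uniform recovery of these functions from exact values was first studied by Bachmayr, Dahmen, DeVore and Grasedyck [1]. Novak and Rudolf [7] proved the curse of dimensionality for $M\ge2^rr!$ and avoided it by randomization for smaller $M$. Krieg and Rudolf [5] settled the tractability for deterministic algorithms: it is polynomial for $M\le r!$, and quasi-polynomial but not polynomial for $r!<M<2^rr!$.

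All these algorithms test whether a function value is exactly zero. One might hope to replace this test by one that needs only moderate precision. For linear problems on Hilbert spaces with linear information, polynomial tractability does survive noise if the price of an evaluation is polynomial in $d$ and the inverse noise level, see Plaskota and Siedlecki [8, Theorem 1]. For rank one tensors, we show that the noise must be exponentially small in $d$, and we identify the critical exponent. Perturbation bounds for the completion of discrete rank one tensors are given in [13], and an exponential gap between exact and noisy sampling for linear models on the Boolean cube is shown in [11]. We know of no earlier tractability results for $F^d_{r,M}$ with noise.

Our model is as follows. An algorithm sees values of a function $\tilde f$ with $|\tilde f-f|\le\delta$, where $f\in F^d_{r,M}$. Let $n(\varepsilon,d,\delta)$ be the least number of values with which an adaptive deterministic algorithm achieves a uniform error of at most $\varepsilon$ for all such $f$ and $\tilde f$. We write $n^{\rm ran}(\varepsilon,d,\delta)$ if the algorithm may be randomized and has to succeed with probability $2/3$. We write $n^{\rm gau}(\varepsilon,d,\delta)$ for the latter quantity if each evaluation of $f$ instead carries an independent $\mathcal N(0,\delta^2)$ error.

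Let $S=\{g\in W\mid\|g\|_\infty=1\}$. The threshold is the univariate quantity
$$\beta^*=\inf_\mu\ \sup_{g\in S}\ \int\ln\frac1{|g|}\,{\rm d}\mu,$$
where $\mu$ runs through the probability measures on $[0,1]$.

**Theorem 1.** *Let $M<2^rr!$. Then $0<\beta^*<\infty$ and the following holds.*

*(a) For every $\beta>\beta^*$ there is a constant $c>0$ such that, for all $d\in\mathbb N$, $\varepsilon\in(0,1)$ and $\delta\le\varepsilon e^{-\beta d}/c$,*
$$n(\varepsilon,d,\delta)\le\begin{cases}\exp\big(c(1+\ln\varepsilon^{-1})(1+\ln d)\big)&\text{if } r!<M<2^rr!,\\ c\,d^{r+2}\varepsilon^{-c}&\text{if } M\le r!.\end{cases}$$

*(b) For every $\beta<\beta^*$ there is some $\alpha>1$ such that $n^{\rm ran}(\varepsilon,d,\delta)\ge\alpha^d/3$ for all $d\in\mathbb N$, $\varepsilon\in(0,1)$ and $\delta\ge e^{-\beta d}$.*

To locate the threshold, we put
$$w=\min\big\{1,(r!/M)^{1/r}\big\}-\tfrac12,\qquad b(w)=\frac2\pi\int_0^{\pi/2}\ln\Big(\frac1w+2\cos t\Big)\,{\rm d}t .$$
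Note that $w>0$ if and only if $M<2^rr!$. For $M\le r!$ we have
$$b(w)=b(1/2)=\frac8\pi\int_0^{\pi/4}\ln(2\cos t)\,{\rm d}t=\frac{4G}{\pi}.$$

**Theorem 2.** *If $M<2^rr!$, then*
$$(r-1)\,b(w)\le\beta^*\le r\,b(w).$$
*If $M<r!$, then also $\beta^*\le 4G(r-1)/\pi-\ln(1-M/r!)$. If $r=1$ and $M<2$, then $\beta^*=-\ln(1-M/2)$.*

Thus, however small $M$ is, about $1.68\,(r-1)\,d$ correct binary digits after the point are needed to avoid the curse. Moreover, $\beta^*$ diverges as $M$ approaches $2^rr!$, where the curse for exact values begins.

We can also say how severe the curse is. For $s>0$, let
$$\Lambda(s)=-\ln\ \max_\mu\ \min_{g\in S}\ \int|g|^s\,{\rm d}\mu .$$

**Theorem 3.** *Let $r\in\mathbb N$, $M>0$ and $\varepsilon\in(0,1)$ be fixed.*

*(a) For every $\beta>0$, the following holds for $n$ and for $n^{\rm ran}$:*
$$\lim_{d\to\infty}\frac1d\ln n(\varepsilon,d,e^{-\beta d})=\sup_{s>0}\big(\Lambda(s)-\beta s\big).$$

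*(b) For every $\beta\ge0$ and $\sigma>0$,*
$$\lim_{d\to\infty}\frac1d\ln n^{\rm gau}(\varepsilon,d,\sigma e^{-\beta d})=\sup_{0<s\le2}\big(\Lambda(s)-\beta s\big).$$
*For $\beta=0$ this equals $\Lambda(2)$, and $r\le e^{\Lambda(2)}\le r\,(1-M/r!)^{-2}$ if $M<r!$.*

*(c) For fixed $\delta\in(0,\varepsilon)$, both $n(\varepsilon,d,\delta)^{1/d}$ and $n^{\rm ran}(\varepsilon,d,\delta)^{1/d}$ are of exact order $d^{1/\min\{r,2\}}$.*

*The limits in (a) and (b) are positive if and only if $\beta<\beta^*$.*

For Gaussian noise of fixed variance, the base of the exponential growth therefore tends to $r$ as $M\to0$. For comparison, $r^d$ is the dimension of the space of all polynomials of degree less than $r$ in each variable. By (c), super-exponential cost, which was eliminated in [5] for exact values, is unavoidable under bounded noise of fixed size.

Our algorithm uses the reconstruction along coordinate lines from [1]. Given $N\in\mathbb N$, let $\bar t$ be a point of $\{1/N,2/N,\dots,1\}$ nearest to $t\in[0,1]$. If $\tilde f(z)\neq0$, we put
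$$I_z\tilde f(x)=\tilde f(z)^{1-d}\prod_{i=1}^d\tilde f(z_1,\dots,z_{i-1},\bar x_i,z_{i+1},\dots,z_d).$$

**Algorithm 1.** Let $N\in\mathbb N$ and a finite set $P\subset[0,1]^d$ be given.

1. Find a point $z\in P$ at which $|\tilde f|$ is largest.
2. Return $I_z\tilde f$ if $|\tilde f(z)|>8d\delta$, and zero otherwise.

The detectors of [5] only have to contain a non-zero of $f$. We need a quantitative version and call $P$ an *$(\varepsilon,\tau)$-detector* if
$$\max_{x\in P}|f(x)|\ge\tau\|f\|_\infty\qquad\text{for all } f\in F^d_{r,M}\text{ with }\|f\|_\infty>\varepsilon.$$
To find small detectors with a nearly optimal $\tau$, we replace the counting of zeros in [5, 7] by a polynomial minorant for $|f_i|$, see Lemma 3. This links the problem to inequalities for products of polynomials. Indeed, $e^{4G/\pi}=3.2099\ldots$ is the constant of the Kneser–Borwein inequality [3, 9]. The formula in Theorem 3(a) has the form familiar from covering theorems in rate distortion theory [2].

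We close with some notation. We write $\|\cdot\|$ for the uniform norm, $\lambda$ for the Lebesgue measure on $[0,1]$, and $[k]=\{1,\dots,k\}$. Every $f\in F^d_{r,M}$ comes with fixed factors $f_i\in W$. By the Landau–Kolmogorov inequalities on an interval, there is some $L=L(r,M)\ge1$ such that all $g\in W$ satisfy $\|g'\|\le L$ and, if $r\ge2$, also $\|g''\|\le L$. The sets $W$ and $S$ are compact in $C([0,1])$. The function $\Lambda$ is nondecreasing, and the choice $\mu=\lambda$ gives
$$0\le\Lambda(s)\le-\ln\int_0^{1/L}(1-Lt)^s\,{\rm d}t=\ln\big(L(s+1)\big).\tag{1}$$

## 2 Algorithms

From now on, let $N=\lceil2Ld/\varepsilon\rceil$. We first check that a detector is all we need.

**Lemma 1.** *If $|\tilde f(z)|>8d\delta$, then*
$$\|f-I_z\tilde f\|\le\frac\varepsilon2+\frac{4d\delta\,\|f\|}{|\tilde f(z)|}.\tag{2}$$
*If $P$ is an $(\varepsilon,\tau)$-detector and $\delta\le\varepsilon\tau/(16d)$, then Algorithm 1 has error at most $\varepsilon$ and uses at most $|P|+dN$ values.*

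*Proof.* Put $\kappa=\delta/|\tilde f(z)|<1/(8d)$. Then $|f(z)/\tilde f(z)-1|\le\kappa$. The functions
$$\varphi_i(t)=\frac{f_i(z_i)}{f(z)}\,\tilde f(z_1,\dots,z_{i-1},t,z_{i+1},\dots,z_d)$$
satisfy $|\varphi_i-f_i|\le2\kappa\|f_i\|$, and $I_z\tilde f(x)=(f(z)/\tilde f(z))^{d-1}\prod_i\varphi_i(\bar x_i)$. Hence
$$|I_z\tilde f(x)-f(\bar x)|\le\big((1+\kappa)^{d-1}(1+2\kappa)^d-1\big)\|f\|\le4d\kappa\|f\|.$$
Since $|f(x)-f(\bar x)|\le Ld/N$, we obtain (2).

If $\|f\|\le\varepsilon$, both possible outputs thus have error at most $\varepsilon$. If $\|f\|>\varepsilon$, the first step finds a point with $|\tilde f(z)|\ge\tau\|f\|/2>8d\delta$. The last term of (2) is then at most $8d\delta/\tau\le\varepsilon/2$. ∎

We obtain detectors from random points. A net of exponentially small mesh would be too large for a union bound, so we also control each factor separately.

**Lemma 2.** *Let $\mathcal F\subset F^d_{r,M}$ and $\tau,\gamma,\varrho\in(0,1]$. Suppose that a random point $X$ satisfies*
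$$\mathbb P\big(|f(X)|\ge\tau\|f\|\ \text{ and }\ \min_i|f_i(X_i)|\ge\gamma\big)\ge\varrho\qquad\text{for all }f\in\mathcal F.$$
*Then there is a set $P$ of at most $C_Ld^2/(\gamma\varrho)$ points with $\max_P|f|\ge\tau\|f\|/4$ for all $f\in\mathcal F$. Here $C_L$ depends only on $L$.*

*Proof.* Being a bounded Lipschitz class, $W$ splits into $\exp(O_L(d/\gamma))$ sets of diameter at most $\gamma/(2d)$. This splits $\mathcal F$ into $\exp(O_L(d^2/\gamma))$ cells. Pick one function from each nonempty cell. By the union bound, there are $O_L(d^2/(\gamma\varrho))$ points such that, for each picked function, the stated event occurs at one of them.

Let $h$ be a picked function, $x$ its point, and $f$ a member of its cell. Since $|h_i(x_i)|\ge\gamma$, we have $|f_i(x_i)|\ge(1-\frac1{2d})|h_i(x_i)|$ and $\|f_i\|\le(1+\frac1{2d})\|h_i\|$. Thus $|f(x)|\ge|h(x)|/2$ and $\|f\|\le2\|h\|$. ∎

The next lemma sharpens the fact that a function in $W$ has fewer than $r$ zeros near a point where it is large [5, Lemmas 4 and 7]. The use of Helly's theorem in polynomial approximation is classical, see [10].

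**Lemma 3.** *Let $g\in W$, $y\in[0,1]$ and $R>0$ satisfy $g(y)\ne0$ and*
$$\theta:=\frac{MR^r}{r!\,|g(y)|}\le1.$$
*Then there is a real polynomial $q$ of degree less than $r$ with $q(y)=1$ such that*
$$|g(x)|\ge|g(y)|\Big(1-\frac{\theta|x-y|}R\Big)|q(x)|\qquad\text{for all }x\in[0,1]\text{ with }|x-y|\le R.$$

*Proof.* On $T=\{x\in[0,1]\mid0<|x-y|<R\}$, put
$$\omega(x)=1-\frac{\theta|x-y|}{R}>0,\qquad u(x)=\frac{|g(x)|}{|g(y)|\,\omega(x)}.$$
Let $x_1,\dots,x_r\in T$ be distinct, with Lagrange polynomials $\psi_1,\dots,\psi_r$. The error formula for interpolation [5, Lemma 2] gives
$$\Big|g(y)-\sum_jg(x_j)\psi_j(y)\Big|\le\frac M{r!}\prod_j|y-x_j|\le|g(y)|\,\frac\theta R\,\min_j|y-x_j|.$$
Hence $\sum_j|g(x_j)\psi_j(y)|\ge|g(y)|\max_j\omega(x_j)$, and so $A:=\sum_ju(x_j)|\psi_j(y)|\ge1$. The polynomial
$$A^{-1}\sum_j\operatorname{sign}(\psi_j(y))\,u(x_j)\,\psi_j$$
equals $1$ at $y$ and has modulus at most $u(x_j)$ at $x_j$.

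The polynomials of degree less than $r$ with $q(y)=1$ form an affine space of dimension $r-1$. We have shown that any $r$ of its closed convex subsets $\{q\mid|q(x)|\le u(x)\}$, $x\in T$, have a nonempty intersection. These intersections are compact. By Helly's theorem, all the sets have a common element. The inequality extends to the closure of $T$ by continuity. ∎

As a consequence we get an estimate of Remez type, compare [12].

**Lemma 4.** *Under the assumptions of Lemma 3, let $J\subset[0,1]\cap[y-R,y+R]$ be an interval of positive length. Then, for all $t>0$,*
$$\lambda\{x\in J\mid|g(x)|<t|g(y)|\}\le8rR\,t^{1/r}\qquad\text{and}\qquad\frac1{|J|}\int_J\ln\frac{|g(y)|}{|g|}\,{\rm d}\lambda\le r\ln\frac{8erR}{|J|}.$$

*Proof.* Let $Z$ consist of $y\pm R$ and the real parts of the zeros of $q$. For $x\in J$, put $v(x)=\operatorname{dist}(x,Z)/(2R)\le1/2$. Each complex zero $\zeta$ of $q$ satisfies $|x-\zeta|/|y-\zeta|\ge v(x)$. This is clear if $|y-\zeta|\le2R$, and otherwise the quotient is at least $1/2$. We also have $1-\theta|x-y|/R\ge v(x)$.

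Thus $|g(x)|\ge|g(y)|\,v(x)^r$, and the first claim follows from $|Z|\le2r$. For the second, integrate the tail bound $\min\{1,8rRe^{-u/r}/|J|\}$ over $u>0$. ∎

### 2.1 Detectors for large noise

Here $M$ is arbitrary and $\varepsilon$ is fixed. We prove the upper bounds of Theorem 3. For $u\in(0,\infty]$, let $E_u(\beta)$ be the supremum of $\Lambda(s)-\beta s$ over all real $s\in(0,u]$. It is nonnegative by (1). In this subsection, $C$ denotes varying constants that are independent of $d$ and $f$.

The proof uses exponential tilting as in Cramér's theorem. The right tilt depends on $f$, and we find it by changing one coordinate at a time.

**Lemma 5.** *Let $\beta\ge0$, $u\in(0,\infty)$ and $\eta\in(0,1)$. For all large $d$, there are a random point $X$ and a number $\gamma\in[d^{-C},1]$ with the following property. For every $f\in F^d_{r,M}$ with $\|f\|>\varepsilon$, there is some $t\ge\beta$ such that*
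$$\mathbb P\big(|f(X)|\ge e^{-(t+\eta)d},\ \min_i|f_i(X_i)|\ge\gamma\big)\ge\exp\Big(-d\big(E_u(\beta)-u(t-\beta)+4\eta\big)\Big).$$
*In particular, $u(t-\beta)\le E_u(\beta)+4\eta$.*

*Proof.* Choose $m\in\mathbb N$ with $\beta u/m\le\eta$ and put $s_j=ju/m$ for $j\in[m]$. Let $\mu_j=e^{-\eta}\mu_j^*+(1-e^{-\eta})\lambda$, where $\mu_j^*$ is optimal for $\Lambda(s_j)$.

We pass from $(1,\dots,1)$ to $(m,\dots,m)$ by raising the entries by one in cyclic order. This gives a list of at most $md$ vectors $\mathbf j\in[m]^d$, and the entries of each vector differ by at most one. To generate $X$, pick $\mathbf j$ uniformly from the list and sample from $\mu_{\mathbf j}=\bigotimes_i\mu_{j_i}$.

Let $\|f\|>\varepsilon$ and put $Z_{ij}=\int|f_i|^{s_j}\,{\rm d}\mu_j$. Since $|f_i|\ge\varepsilon/2$ on an interval of length $\varepsilon/(2L)$, we have $Z_{ij}\ge1/C$. By the compactness of $W$, there is some $\eta'>0$, independent of $d$ and $f$, such that
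$$Z_{ij}\ge e^{-\Lambda(s_j)-2\eta}\qquad\text{whenever }\|f_i\|\ge1-\eta'.$$
This condition fails for at most $C$ coordinates.

Fix $\mathbf j$, and let $s^-$ and $s^+$ be the least and the largest of the numbers $s_{j_i}$. Let $Q$ be the product probability measure with density $\prod_i|f_i|^{s_{j_i}}/Z_{ij_i}$ with respect to $\mu_{\mathbf j}$. Under $Q$, the variable $Y=\ln(1/|f|)$ is a sum of $d$ independent nonnegative terms. Their second moments are at most $C$, because $v^{s_1}\ln^2v$ is bounded on $(0,1]$. Let $D(\mathbf j)$ be the mean of $Y$.

We also have $Q(|f_i|<\gamma)\le C\gamma^{s_1}$, which is at most $1/(4d)$ for a suitable $\gamma\ge d^{-C}$. Together with Chebyshev's inequality, this shows that
$$B=\big\{|Y-D(\mathbf j)|\le C\sqrt d,\ \min_i|f_i|\ge\gamma\big\}$$
satisfies $Q(B)\ge1/2$. On $B$, the density of $\mu_{\mathbf j}$ with respect to $Q$ is at least $e^{s^-Y}\prod_iZ_{ij_i}$. Therefore
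$$\mathbb P(X\in B)\ge\exp\big(-d\Lambda(s^+)+s^-D(\mathbf j)-2\eta d-C\sqrt d\big).\tag{3}$$

It remains to choose $\mathbf j$. Consecutive values of $D$ along the list differ by at most $C$. If some vector has $D(\mathbf j)\le\beta d$, we take the first one and put $t=\beta$. There are two possibilities.

- It is the initial vector. Then $\Lambda(s^+)=\Lambda(s_1)\le E_u(\beta)+\eta$ and $D(\mathbf j)\ge0$.
- It is a later vector. Then $D(\mathbf j)\ge\beta d-C$ and $\Lambda(s^+)-\beta s^-\le E_u(\beta)+\eta$.

If there is no such vector, we take the last one and put $t=D(\mathbf j)/d$. Then $s^\pm=u$ and $\Lambda(u)-ut\le E_u(\beta)-u(t-\beta)$. In all cases, (3) gives the claim for large $d$. ∎

*Bounded noise.* By (1), the convex function $E_\infty$ is finite, and hence continuous, on $(0,\infty)$. Let $0<\beta'<\beta$ and $0<\eta<\min\{1,(\beta-\beta')/3\}$. We apply Lemma 5 with $\beta'$ and $u=(E_\infty(\beta')+4)/\eta$, so that always $t\le\beta'+\eta$.

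Lemma 2 yields an $(\varepsilon,e^{-(\beta'+2\eta)d}/4)$-detector with at most $d^C\exp(d(E_\infty(\beta')+4\eta))$ points. For large $d$, Lemma 1 applies with $\delta=e^{-\beta d}$. Letting $\eta\to0$ and $\beta'\to\beta$ proves the upper bound in Theorem 3(a).

*Gaussian noise.* We apply Lemma 5 with $u=2$, write $E=E_2(\beta)$, and round $t$ up to a number $t_k=\beta+k\eta$ with $k\in\mathbb N_0$. Only indices with $2k\eta\le E+6\eta$ occur. For each of them, we apply Lemma 2 to the functions with this index. We obtain sets $P_k$ with
$$|P_k|\le d^Ce^{d(E-2k\eta+6\eta)}$$
such that every $f$ with $\|f\|>\varepsilon$ satisfies $\max_{P_k}|f|\ge\varepsilon e^{-(t_k+\eta)d}/4$ for some $k$.

For each $z\in P_k$, we estimate each of the $dN+1$ values needed for $I_z$ by the mean of $\lceil e^{2(k+3)\eta d}\rceil$ evaluations. The total cost is at most $d^Ce^{d(E+12\eta)}$. A single mean has an error larger than $\delta_k=e^{-(t_k+2\eta)d}$ with probability at most $2\exp(-e^{2\eta d}/(2\sigma^2))$. For large $d$, no such error occurs with probability at least $2/3$. Assume that this is the case.

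If the estimate at some $z\in P_k$ exceeds $8d\delta_k/\varepsilon$ in modulus, we apply $I_z$, and the error is at most $\varepsilon$ by (2). Otherwise $\|f\|\le\varepsilon$, provided that $d$ is large, and we return zero. Letting $\eta\to0$ proves the upper bound for the limit in Theorem 3(b).

By the theorem of Kiefer and Wolfowitz [4], there is a probability measure $\mu$ on $[0,1]$ with $\|q\|^2\le r\int q^2\,{\rm d}\mu$ for all real polynomials of degree less than $r$. Let $M<r!$ and $g\in S$. Lemma 3, applied with $R=1$ at a maximum point of $|g|$, gives $|g|\ge(1-M/r!)|q|$ with $\|q\|\ge1$. Hence $e^{\Lambda(2)}\le r(1-M/r!)^{-2}$.

*Fixed bounded noise.* Piecewise multilinear interpolation on the full grid of mesh $1/k$ has operator norm one. Its error with noisy data is at most $\delta+dLk^{-\min\{r,2\}}$. This proves the upper bound in Theorem 3(c).

### 2.2 A sampling measure for small noise

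For the rest of Section 2, let $M<2^rr!$. We put
$$R_0=\tfrac12+w,\qquad K=[\tfrac12-w,\tfrac12+w].$$
If $R_0<1$, then $S$ contains the function $(1-x/R_0)_+^r$ from [5, Section 3] and its mirror image. Consequently,
$$\sup_{g\in S}\int\ln\frac1{|g|}\,{\rm d}\mu<\infty\quad\text{implies}\quad\mu(K)=1.\tag{4}$$

We now construct a good measure on $K$. The idea of writing the logarithm of the farthest-point distance as a potential is taken from Pritsker [9].

**Lemma 6.** *There is a probability measure $\mu$ on $K$ such that every nonzero polynomial $q$ of degree at most $k$ satisfies*
$$\int\ln\frac{\|q\|}{|q|}\,{\rm d}\mu\le k\,b(w),$$
*where the norm is taken on $[0,1]$.*

*Proof.* We shift $[0,1]$ to $[-1/2,1/2]$, so that $K=[-w,w]$. By factorization, it suffices to treat $q(x)=x-\zeta$ with $\zeta\in\mathbb C$. Its norm is $H(\zeta)=\max|\zeta\pm1/2|$. Let $\chi$ be the Cauchy distribution with density $2/(\pi(1+4v^2))$. Poisson's formula for a half-plane gives
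$$\int\ln|{\rm i}v-\zeta|\,{\rm d}\chi(v)=\ln H(\zeta).\tag{5}$$

For $v\ne0$, let $\xi_v$ be the solution of $\frac w2(\xi+1/\xi)={\rm i}v$ in the open unit disc. Let $\mu_v$ be the image of the Poisson measure of $\xi_v$ under $e^{{\rm i}t}\mapsto w\cos t$. The polynomial $\Phi_\zeta(\xi)=\frac w2(\xi^2+1)-\zeta\xi$ satisfies
$$|\Phi_\zeta(e^{{\rm i}t})|=|w\cos t-\zeta|,\qquad|\Phi_\zeta(\xi_v)|=|\xi_v|\,|{\rm i}v-\zeta|.$$
Since $\ln|\Phi_\zeta|$ is subharmonic, we get
$$\int\ln|x-\zeta|\,{\rm d}\mu_v(x)\ge\ln|{\rm i}v-\zeta|+\ln|\xi_v|.\tag{6}$$
The zeros of $\Phi_{{\rm i}v}$ are $\xi_v$ and $1/\xi_v$. Jensen's formula thus yields
$$-\ln|\xi_v|=\frac1{2\pi}\int_0^{2\pi}\ln|w\cos t-{\rm i}v|\,{\rm d}t-\ln\frac w2.$$
By (5), the integral of this expression with respect to $\chi$ is
$$\frac1{2\pi}\int_0^{2\pi}\ln H(w\cos t)\,{\rm d}t-\ln\frac w2=b(w).\tag{7}$$
We put $\mu=\int\mu_v\,{\rm d}\chi(v)$ and integrate (6) with respect to $\chi$. ∎

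This gives the upper bounds of Theorem 2. Let $g\in S$ and $|g(p)|=1$. Every point of $K$ is within distance $R_0$ of $p$. By Lemma 3,
$$|g(x)|\ge\big(1-\theta|x-p|/R_0\big)\,|q(x)|\qquad\text{for }x\in K,$$
where $\theta=\min\{1,M/r!\}$ and $\|q\|\ge1$. By Lemma 6, the factor $q$ contributes at most $(r-1)b(w)$ to $\int\ln(1/|g|)\,{\rm d}\mu$.

The contribution of the first factor is a convex function of $p$, so it is largest for $p\in\{0,1\}$. There the factor is a linear polynomial of norm at least one and contributes at most $b(w)$. If $M<r!$, the first factor is also bounded below by $1-M/r!$, which gives the second bound.

Finally, if $r=1$, then $|g(1/2)|\ge1-M/2$ for all $g\in S$. The point mass at $1/2$ shows that $\beta^*\le-\ln(1-M/2)$.

### 2.3 Detectors for small noise

A nearly optimal measure for $\beta^*$ may be singular, and it says nothing about factors of norm less than one. We first remove these two defects.

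For $0\neq g\in W$, let $p_g$ be a maximum point of $|g|$ and put
$$R_g=R_0\|g\|^{1/r},\qquad T_g=[0,1]\cap[p_g-R_g,p_g+R_g].$$
Then $|T_g|\ge R_g$, and Lemma 4 applies with $y=p_g$ and $R=R_g$. For $0<\ell<w/2$, let $K_\ell=[\frac12-w+\ell,\frac12+w-\ell]$. If $\|g\|\ge1-\ell$, then $R_g\ge R_0-\ell$ and hence $K_\ell\subset T_g$.

**Lemma 7.** *For every $\beta_1>\beta^*$, there are $\ell\in(0,w/2)$ and a probability measure $\mu$ on $K_\ell$ with density at most $1/\ell$ such that*
$$\int\ln\frac1{|g|}\,{\rm d}\mu\le\beta_1\qquad\text{for all }g\in W\text{ with }\|g\|\ge1-\ell.$$

*Proof.* Choose $\mu_0$ with $\beta_0:=\sup_{h\in S}\int\ln(1/|h|)\,{\rm d}\mu_0<\beta_1$. By (4), it is concentrated on $K$. For $x\in K$, let $J_x\subset K_\ell$ be the interval of length $\ell$ whose midpoint is closest to $x$. Then $J_x\subset[x-2\ell,x+2\ell]$. We let $\mu$ be the mixture, with respect to $\mu_0$, of the uniform distributions on the intervals $J_x$.

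Let $\|g\|\ge1-\ell$. For $x\in[0,1]$, put
$$y(x)=p_g+\|g\|^{1/r}(x-p_g),\qquad h(x)=\frac{g(y(x))}{\|g\|}.$$
Then $h\in S$ and $|y(x)-x|\le\ell$. For $x\in K$, let $A(x)$ be the mean of $\ln(1/|g|)$ over $J_x$. We claim that
$$A(x)\le\ln\frac1{|h(x)|}+C\tag{8}$$
with a constant $C$ that depends only on $r$ and $M$.

Write $y=y(x)$. If $|g(y)|\ge M(3\ell)^r/r!$, then Lemma 4 with $R=3\ell$ gives $A(x)\le\ln(1/|g(y)|)+r\ln(24er)$. Otherwise, we apply Lemma 4 at $p_g$ and obtain
$$A(x)\le\ln2+r\ln\frac{8er}\ell\le\ln\frac1{|g(y)|}+\ln\frac{2M(24er)^r}{r!}.$$
Since $|g(y)|\ge|h(x)|/2$, this proves (8).

For most $x$ we can do better. If $|h(x)|\ge\sqrt\ell$, then on $J_x$ we have
$$|g|\ge(1-\ell)|h(x)|-3L\ell\ge(1-4L\sqrt\ell)\,|h(x)|.$$
By Markov's inequality, the remaining $x$ have $\mu_0$-measure at most $2\beta_0/\ln(1/\ell)$. For small $\ell$, we conclude that
$$\int\ln\frac1{|g|}\,{\rm d}\mu=\int A\,{\rm d}\mu_0\le\beta_0-\ln(1-4L\sqrt\ell)+\frac{2C\beta_0}{\ln(1/\ell)}\le\beta_1.\qquad∎$$

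We now prove Theorem 1(a). As in [5, 7], we use that only few factors can have a small norm. Fix $\beta^*<\beta_1<\beta_2<\beta_3<\beta$ and take $\ell$ and $\mu$ from Lemma 7. Choose $a_0\in(0,1/2]$ with $\beta_1+2a_0r\ln(8er)\le\beta_2$, and put
$$a=a_0\quad\text{if }M\le r!,\qquad a=a_0/d\quad\text{if }M>r!.$$
Let $X$ have independent coordinates with law $(1-a)\mu+a\lambda$. The constants $c_0,c_1,c_2,C$ below are independent of $d$, $\varepsilon$ and $f$.

Let $\|f\|>\varepsilon$. We call a coordinate $i$ *exceptional* if $\|f_i\|<1-\ell$. There are at most $k=\ell^{-1}\ln\varepsilon^{-1}$ exceptional coordinates. We define measures $\nu_i$ that are dominated by the law of $X_i$.

- If $i$ is not exceptional, let $\nu_i=(1-a)\mu+a\lambda|_{T_{f_i}}$. Its mass is at least $1-a+aR_{f_i}$. For $M\le r!$, this is at least $\|f_i\|$.
- If $i$ is exceptional, let $\nu_i$ be the restriction of $a\lambda$ to a subinterval of $[0,1]$ of length $c_0\|f_i\|$ that contains $p_{f_i}$, where $c_0=(1-e^{-\beta_1})/L$. On this interval, $|f_i|\ge e^{-\beta_1}\|f_i\|$.

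For $M>r!$ we have $(1-a)^d\ge1/2$. In both ranges of $M$, the mass of $\bigotimes_i\nu_i$ is therefore at least $\varepsilon(ac_0)^k/2$. Let $Q=\bigotimes_iQ_i$ be the normalization of this measure.

The mean of $\ln(\|f_i\|/|f_i|)$ under $Q_i$ is at most $\beta_2$. This is clear for exceptional $i$. For the others, Lemmas 7 and 4 bound it by $\beta_1+2ar\ln(8er)$. Markov's inequality gives
$$Q\big(|f|\ge e^{-\beta_3d}\|f\|\big)\ge1-\beta_2/\beta_3=:2c_1.$$

Now let $\gamma=c_2\varepsilon d^{-r}$ with $0<c_2\le e^{-\beta_1}$. For exceptional $i$, we have $Q_i(|f_i|<\gamma)=0$. For the others, $Q_i$ is concentrated on $T_{f_i}$ and has density at most $2/\ell$. Lemma 4 then shows that
$$Q_i(|f_i|<\gamma)\le\frac{16r}\ell(2\gamma)^{1/r}\le\frac{c_1}d$$
if $c_2$ is small enough. Hence the assumption of Lemma 2 holds with $\tau=e^{-\beta_3d}$ and $\varrho=c_1\varepsilon(ac_0)^k/2$. We obtain an $(\varepsilon,e^{-\beta_3d}/4)$-detector with
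$$|P|\le C\,d^{r+2}\,\varepsilon^{-2}\,(ac_0)^{-\ell^{-1}\ln\varepsilon^{-1}}.$$
Since $\beta>\beta_3$, Lemma 1 applies to all $\delta\le\varepsilon e^{-\beta d}/c$ if $c$ is large enough. Inserting the two values of $a$ proves Theorem 1(a).

**Remark 1.** We only prove the existence of these detectors, and we do not claim that the exponents in Theorem 1(a) are optimal. The type of tractability cannot be improved, since the lower bounds of [5] hold already for exact values.

## 3 Lower bounds

The lower bounds in [5, 7] use functions that vanish at all sample points. With noise, it is enough that they are small there. We use Bakhvalov's averaging technique, see [6, Section 2.2.2], with independent random factors.

**Lemma 8.** *For all $M>0$, $d\in\mathbb N$, $\varepsilon\in(0,1)$ and $\delta>0$,*
$$n^{\rm ran}(\varepsilon,d,\delta)\ge\frac{\delta^se^{d\Lambda(s)}}3\quad(s>0),\qquad n^{\rm gau}(\varepsilon,d,\delta)\ge\frac{\delta^se^{d\Lambda(s)}}{216}\quad(0<s\le2).$$

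*Proof.* The kernel $|g(x)|^s$ is continuous on the compact set $S\times[0,1]$. By the minimax theorem, there is a probability measure $\nu$ on $S$ with $\int|g(x)|^s\,{\rm d}\nu(g)\le e^{-\Lambda(s)}$ for all $x$. If the factors of $f$ are drawn independently from $\nu$, then $\|f\|=1$ and
$$\mathbb E|f(x)|^s\le e^{-d\Lambda(s)}\qquad\text{for all }x\in[0,1]^d.\tag{9}$$
Note that no output is within distance $\varepsilon$ of both $f$ and $-f$.

Consider a successful algorithm with $n$ evaluations and bounded noise. Let $x_1,\dots,x_n$ be its random sample points when all answers are zero. Given $f$ with $\|f\|=1$, we answer the queries to $\pm f$ by $\pm f\cdot\mathbf 1_{\{|f|>\delta\}}$. If $\max_j|f(x_j)|\le\delta$, the algorithm returns the same output for both signs and fails for one of them. This event thus has probability at most $2/3$. Averaging over $f$ and using (9) with Markov's inequality gives $1/3\le n\delta^{-s}e^{-d\Lambda(s)}$.

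For Gaussian noise, let $\mathbb P_f$ be the joint law of the internal randomness and the $n$ answers for the input $f$. Fix $f$ with $\|f\|=1$ and consider the event
$$B=\Big\{\sum_{j\le n}f(x_j)^2\le\delta^2/36\Big\}.$$
Let $\mathbb P'$ be the law in which the $j$th answer has mean $f(x_j)$ if $\sum_{i\le j}f(x_i)^2\le\delta^2/36$, and mean zero otherwise. It agrees with $\mathbb P_f$ on $B$. By the chain rule, the relative entropy of $\mathbb P_0$ with respect to $\mathbb P'$ is at most $1/72$. Pinsker's inequality gives
$$\mathbb P_f(A)\ge\mathbb P_0(A\cap B)-\tfrac1{12}$$
for every event $A$. The same holds for $-f$.

The failure events for $f$ and $-f$ cover all outcomes, so $2/3\ge\mathbb P_0(B)-1/6$. Outside $B$ we have $\sum_j|f(x_j)|^s>(\delta/6)^s$, because $s\le2$. Averaging over $f$ yields $1/6\le n(6/\delta)^se^{-d\Lambda(s)}$. ∎

Since $n\ge n^{\rm ran}$, this completes the proof of both limit formulas in Theorem 3. The remaining statements are univariate.

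*The curse for $\beta<\beta^*$.* Suppose that $\Lambda(s)\le\beta s$ for all $s\in(0,2]$. Let $\mu_s$ be optimal for $\Lambda(s)$, and let $\mu$ be a weak limit of these measures along a sequence $s\to0$. For $g\in S$ and $s<t$, we have
$$\|g\|_{L_t(\mu_s)}\ge\|g\|_{L_s(\mu_s)}\ge e^{-\beta}.$$
Hence $\|g\|_{L_t(\mu)}\ge e^{-\beta}$ for all $t>0$. Letting $t\to0$ gives $\int\ln(1/|g|)\,{\rm d}\mu\le\beta$, and so $\beta^*\le\beta$.

For $\beta<\beta^*$, there is thus some $s\in(0,2]$ with $\alpha:=e^{\Lambda(s)-\beta s}>1$. Lemma 8 now proves Theorem 1(b). Conversely, Jensen's inequality gives $\Lambda(s)\le s\beta^*$ for all $s$. This proves the last sentence of Theorem 3. ∎

*The size of the threshold.* Let $M<2^rr!$ and $r\ge2$. We use the coordinates and notation of the proof of Lemma 6. The polynomials
$$g_t(x)=\Big(\frac{x-w\cos t}{H(w\cos t)}\Big)^{r-1}$$
belong to $S$. For $x\in K$, both zeros of $\Phi_x$ lie on the unit circle, so the mean of $\ln|x-w\cos t|$ over $t\in[0,2\pi]$ equals $\ln(w/2)$. By (7),
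$$\frac1{2\pi}\int_0^{2\pi}\ln\frac1{|g_t(x)|}\,{\rm d}t=(r-1)\,b(w)\qquad\text{for all }x\in K.$$
Together with (4), this shows that $\beta^*\ge(r-1)b(w)$.

For $r=1$, the functions $(1-Mx)_+$ and $(1-M(1-x))_+$ on $[0,1]$ belong to $S$, and their product is at most $(1-M/2)^2$. Hence $\beta^*\ge-\ln(1-M/2)$. This completes the proof of Theorem 2 and shows that $0<\beta^*<\infty$. ∎

*Gaussian noise of fixed variance.* Let $\mu$ be optimal for $\Lambda(2)$. The set $S$ contains all polynomials of degree less than $r$ with norm one. By (1), none of them vanishes $\mu$-almost everywhere. The polynomials of degree less than $r$ thus have an orthonormal basis $\phi_1,\dots,\phi_r$ in $L_2(\mu)$.

There is a point $y$ with $A:=\sum_j\phi_j(y)^2\ge r$. The polynomial $q=\sum_j\phi_j(y)\phi_j$ satisfies $\|q\|\ge A$ and $\int q^2\,{\rm d}\mu=A$. Testing with $q/\|q\|$ gives $e^{\Lambda(2)}\ge r$, which completes Theorem 3(b). ∎

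*Bounded noise of fixed size.* Put $m=\min\{r,2\}$ and $c=\min\{1,M/2\}$. The functions $g_a(x)=1-c|x-a|^m$ with $a\in[0,1]$ belong to $S$, and
$$\int_0^1g_a(x)^s\,{\rm d}a\le\int_{\mathbb R}e^{-cs|v|^m}\,{\rm d}v\le2(cs)^{-1/m}$$
for every $x$. Hence $e^{\Lambda(s)}\ge(cs)^{1/m}/2$. Lemma 8 with $s=d$ gives
$$n^{\rm ran}(\varepsilon,d,\delta)\ge\frac13\Big(\frac{\delta\,(cd)^{1/m}}2\Big)^d,$$
which completes Theorem 3(c). ∎

**Remark 2.** The lower bounds concern absolute errors. These arise from measurements, from fixed point rounding, or from a function that is only uniformly close to a rank one tensor. Relative errors of size $\varepsilon/(8d)$ are harmless: they preserve zeros, so the detectors of [5] apply, and the computation in Lemma 1 bounds the error of $I_z$ by $\varepsilon$.

**Remark 3.** At the critical level $\delta=e^{-\beta^*d}$, Theorem 3 shows that the complexity is subexponential in $d$ for fixed $\varepsilon$. We do not know whether it is polynomial. For $r\ge2$, we also have no closed formula for $\beta^*$.
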